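\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ball}{\mathbb B}
\newcommand{\W}{\mathcal W}
\newcommand{\PP}{\mathcal P}
\newcommand{\bx}{\bar x}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\adj}{adj}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\centerline{\bf\Large Limiting Jacobians, Strong Subregularity,}
\smallskip
\centerline{\bf\Large and Singular Minimizers of Polyconvex Integrals}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A Lipschitz function is strongly metrically subregular at a point when every matrix in the convex hull of its limiting Jacobian is injective. The convex hull accounts for oscillations of the derivative. We show that a function may behave very badly even when its Jacobians lie in a set that admits no oscillations at all. Let $n\ge2$, and let $\Sigma$ be a nonempty closed set of zeros of a Lipschitz vector field on $\R^n$ with divergence at least one. We construct a Lipschitz function $f:\R^n\to\R^m$, with $m$ depending only on $n$, which is smooth off $\Sigma$ and differentiable at no point of $\Sigma$. All its Jacobians lie in the zero set of a smooth, nonnegative, strongly polyconvex integrand with bounded second derivatives. There are three consequences. First, a square Lipschitz system may have a nonisolated zero although its limiting Jacobian consists of invertible matrices and equals its own polyconvex hull. Second, homogeneously incompatible sets of matrices need not be incompatible. Third, minimizers of smooth strongly polyconvex integrals can be singular already in dimension two, and the singular set of a Lipschitz minimizer can be a hyperplane or have any Hausdorff dimension below $n$. Thus the theorem of Kristensen and Mingione, that this dimension is less than $n$, is sharp.
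\end{abstract}

\section{Introduction}

A function $f$ acting between normed spaces is \emph{strongly (metrically) subregular} at $\bx$ if there is $\kappa>0$ such that
\[
\|x-\bx\|\le\kappa\|f(x)-f(\bx)\|\quad\text{for all $x$ near }\bx .
\]
For a differentiable $f:\R^n\to\R^m$ this is a property of one matrix: it holds exactly when $Df(\bx)$ is injective. For a Lipschitz function the Jacobian has two standard substitutes. The \emph{limiting} (Bouligand) Jacobian $\partial_Bf(\bx)$ collects the limits of $Df(x_j)$ along points of differentiability $x_j\to\bx$. Its convex hull is the generalized Jacobian of Clarke \cite{Cl}.

Cibulka, Dontchev and Kruger proved that $f$ is strongly subregular at $\bx$ if all matrices in Clarke's Jacobian are injective \cite[Theorem 3.4]{CDK}. They also proved that $\partial_Bf(\bx)$ suffices under an assumption of semismoothness type \cite[Corollary 3.6]{CDK}. Some assumption is needed, since a sawtooth with slopes $\pm1$ can have a nonisolated zero.

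In one variable, oscillation between two slopes produces every intermediate slope. In several variables, oscillating derivatives produce much less than the convex hull. The \emph{polyconvex hull} $K^{pc}$ of a compact set $K\subset\R^{m\times n}$ consists of the barycenters of those probability measures on $K$ for which the mean of every minor equals that minor of the barycenter. It contains the rank-one convex hull and the quasiconvex hull of $K$. For $m=n=2$, a theorem of Kirchheim and Sz\'ekelyhidi \cite{KS} allows one to replace Clarke's Jacobian by $\partial_Bf(\bx)^{pc}$, with no semismoothness; see Proposition~\ref{plane}. This raises the question studied here. \emph{If the Jacobians of a Lipschitz function lie in a set that admits no oscillations, must the function be well behaved?}

We first fix the notation. Euclidean norms of vectors and matrices are written $|\cdot|$. The closed ball with center $x$ and radius $r$ is $\ball_r(x)$, and $\ball_r=\ball_r(0)$. Smooth means $C^\infty$, and $\C$ is identified with $\R^2$. The vector of $2\times2$ minors of a matrix $B$ is $M(B)$. We call a function of $B$ \emph{polyconvex} if it equals $g(B,M(B))$ for a finite convex function $g$; minors of higher order will not be needed. Let $\PP$ be the class of smooth functions $F:\R^{m\times n}\to[0,\infty)$ such that
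\begin{equation}\label{class}
\begin{gathered}
F(B)-\gamma|B|^2\text{ is polyconvex for some }\gamma>0,\\
F(B)-|B|^2\text{ is constant outside a bounded set.}
\end{gathered}
\end{equation}

A compactly supported probability measure $\mu$ with barycenter $A$ is \emph{admissible} if $\int M\,d\mu=M(A)$. For such a measure and $F\in\PP$, Jensen's inequality gives
\begin{equation}\label{jensen}
\int F\,d\mu\ge F(A)+\gamma\int|B-A|^2\,d\mu(B).
\end{equation}
Hence the zero set of $F$ carries no admissible measures other than Dirac masses, and each of its compact subsets equals its own polyconvex hull. It admits no oscillations in a very strong sense. By \eqref{jensen}, $F$ is also \emph{strongly quasiconvex}, which is quadratic growth at every affine function:
\begin{equation}\label{qc}
\int\big(F(A+D\varphi)-F(A)\big)\,dx\ge\gamma\int|D\varphi|^2\,dx
\quad\text{for all $A$ and all }\varphi\in C_c^\infty(\R^n;\R^m).
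\end{equation}

A function whose Jacobians lie in the zero set of $F$ minimizes $\int F(Df)\,dx$. Our question is therefore also one about the \emph{singular set} of a minimizer, that is, the set of points near which it is not $C^1$. Evans \cite{Ev} proved that this set has measure zero for strongly quasiconvex integrands. Kristensen and Mingione \cite{KM} proved that for Lipschitz minimizers its Hausdorff dimension is less than $n$.

For uniformly convex integrands much more is true: the singular set has zero $(n-2)$-dimensional measure, and so is empty when $n=2$; see \cite{Gi}. The singular minimizers of Ne\v cas \cite{Ne}, \v Sver\'ak and Yan \cite{SY}, and Mooney and Savin \cite{MoS} have convex integrands and isolated singularities in dimensions $n\ge3$. Adding idle variables gives singular sets of dimension $n-3$. The nowhere $C^1$ examples in \cite{MS,Sz,KT} are critical points or weak local minimizers, not minimizers. For smooth strongly quasiconvex integrands, we know of no earlier singular minimizer with $n=2$, and of none with a singular set of dimension $n-2$ or more.

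Call a nonempty closed set $\Sigma\subset\R^n$ a \emph{source set} if there is a Lipschitz field $X:\R^n\to\R^n$ with
\begin{equation}\label{source}
X=0\ \text{ on }\Sigma,\qquad \dv X\ge1\ \text{ almost everywhere in }\R^n .
\end{equation}
A source set has measure zero, because $DX=0$ almost everywhere on it. Every nonempty closed subset of a Lipschitz graph $x_n=g(x_1,\dots,x_{n-1})$ is a source set: take $X=(x_n-g)e_n$. We shall see that there are compact source sets of every dimension below $n$. The main result is the following.

\begin{theorem}\label{main}
For all $n\ge2$ and $k\ge1$ there is $m=m(n,k)$ with the following property. Let $\Sigma\subset\R^n$ be a source set and let $\eps>0$. Let $h:\R^n\to\R^k$ be a Lipschitz function which is $C^2$ off $\Sigma$, with $d(x,\Sigma)|D^2h(x)|$ bounded. Then there are a Lipschitz function $f=(\tilde h,\hat f):\R^n\to\R^k\times\R^{m-k}$ and an integrand $F\in\PP$ such that
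\begin{itemize}
\item[\rm(i)] $f$ is smooth off $\Sigma$ and is differentiable at no point of $\Sigma$;
\item[\rm(ii)] the zero set of $F$ is the closure of $\{Df(x)\mid x\notin\Sigma\}$;
\item[\rm(iii)] $f=(h,0)$ on $\Sigma$, and $|D\tilde h-Dh|\le\eps$ off $\Sigma$.
\end{itemize}
\end{theorem}

Three earlier ideas enter the proof. Prescribing the function first and fitting the integrand to it afterwards is the method of \cite{Ne,SY,MoS}. Lipschitz functions that vanish on a hyperplane while a sum of their minors stays positive go back to Iwaniec, Verchota and Vogel \cite{IVV}. They showed that the polyconvex hulls of the Jacobians on the two sides of an interface need not be rank-one connected, and theirs is the closest earlier work. Finally, smooth elliptic equations with compactly supported solutions were discovered by Pli\'s \cite{Pl}.

The new step is a way of adding components so that the Jacobian $Df(x)$ records the position of $x$ within a Whitney cell. Condition \eqref{source} then forces every admissible measure to concentrate at one position. At a fixed position the Jacobians satisfy a linear elliptic system, which leaves only Dirac masses.

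Section~\ref{zero} gives a criterion for a set to be the zero set of an integrand in $\PP$. Section~\ref{lin} constructs the linear systems, and Section~\ref{constr} proves Theorem~\ref{main}. Section~\ref{appl} contains the applications. The number $m$ is very large and $F$ is not analytic. Small target dimensions, such as $m=n=2$ for minimizers, are not settled here.

\section{Zero sets of polyconvex integrands}\label{zero}

A \emph{null form} is a linear combination of $2\times2$ minors. If $q$ is a null form and $\pi$ is a linear map between target spaces, then $H\mapsto q(\pi H)$ is a null form. A measure $\mu$ with barycenter $A$ is admissible if and only if
\begin{equation}\label{adm}
\int q(B-A)\,d\mu(B)=0\quad\text{for every null form }q .
\end{equation}

We call a closed cone $S$ of matrices \emph{elliptic} if some null form is positive on $S\setminus\{0\}$. Stacking rows shows that a product of elliptic cones is elliptic. The basic example is the complex line $\C\alpha\subset\R^{2\times n}$, where $\alpha=\alpha_1+i\alpha_2$ and the real covectors $\alpha_1,\alpha_2$ are linearly independent. Indeed,
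\[
\operatorname{Re}(a\alpha)\wedge\operatorname{Im}(a\alpha)=|a|^2\alpha_1\wedge\alpha_2\quad\text{for }a\in\C .
\]

\begin{lemma}\label{tri}
Let $S\subset\R^{m\times n}$ be a closed cone and let $\pi$ be a linear map on $\R^m$. If $\pi S$ lies in an elliptic cone and $\{H\in S\mid\pi H=0\}$ is elliptic, then $S$ is elliptic.
\end{lemma}

\begin{proof}
Let $q_1$ and $q_2$ be the two null forms. On the compact set $\{H\in S\mid |H|=1\}$ the function $q_1(\pi H)$ is nonnegative, and $q_2$ is positive at its zeros. Hence $\Lambda q_1(\pi H)+q_2(H)$ is positive on this set for large $\Lambda$.
\end{proof}

\begin{theorem}\label{integrand}
Let $K\subset\R^{m\times n}$ be nonempty and compact. Suppose that
\begin{itemize}
\item[\rm(a)] every admissible measure on $K$ is a Dirac mass;
\item[\rm(b)] there is a smooth vector-valued function $\Theta$ on $\R^{m\times n}$, vanishing on $K$, such that for each $A\in K$ some null form $q_A$ is positive at all nonzero elements of $(K-A)\cup\ker D\Theta(A)$.
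\end{itemize}
Then $K$ is the zero set of some $F\in\PP$.
\end{theorem}

\begin{proof}
Let $G$ be the sum of $|\Theta|^2$ and a smooth nonnegative function whose zero set is exactly $K$. For $A\in K$ the form $D^2G(A)$ is positive semidefinite, and its kernel lies in $\ker D\Theta(A)$. After multiplying $q_A$ by a small positive number, we may therefore assume that $\frac12D^2G(A)+q_A$ is positive definite. Put
\[
R_A(Y,B)=G(B)-G(Y)-DG(Y)(B-Y)+q_A(B-Y).
\]
By Taylor's formula, $R_A(Y,B)\ge\gamma_A|B-Y|^2$ for some $\gamma_A>0$ and all $Y,B$ in an open ball around $A$. For $B$ in the compact part of $K$ outside this ball, $R_A(A,B)=q_A(B-A)>0$. So the same inequality holds, with a smaller $\gamma_A$, for all $Y$ in a neighborhood of $A$ and all $B$ in a neighborhood of $K$.

By compactness there are a bounded open set $O\supset K$, a number $\gamma>0$, and null forms $q^Y$, $Y\in O$, taken from a finite list, such that
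\[
G(B)\ge G(Y)+DG(Y)(B-Y)-q^Y(B-Y)+2\gamma|B-Y|^2\quad\text{for all }Y,B\in O .
\]
For arbitrary $B$, let $P(B)$ be the supremum of the right side over $Y\in O$. Then $P=G$ on $O$ and $|P(B)|\le C(1+|B|^2)$. Moreover, $P-2\gamma|\cdot|^2$ is polyconvex, being the supremum of a bounded family of affine functions of $(B,M(B))$.

Next we make the function positive off $K$. If $B_0\notin K$, then by (a) the point $(B_0,M(B_0))$ lies outside the convex hull of $\{(B,M(B))\mid B\in K\}$. Hence some affine function of $(B,M(B))$ is positive at $B_0$ and negative on $K$. Choose $R$ with $|B|<R$ on $O$. Finitely many such functions $\ell_j$ have a positive maximum on the compact set $\{|B|\le R\}\setminus O$. For large $\Lambda$, and then large $\Lambda'$, put
\[
P_1(B)=\max\Big\{P(B)+\Lambda\sum_j\max\{\ell_j(B),0\},\ \Lambda'(|B|^2-R^2)\Big\}.
\]
This function is positive off $K$. It equals $G$ on an open set $O_1\supset K$ and equals $\Lambda'(|B|^2-R^2)$ for large $|B|$. The function $P_1-2\gamma|\cdot|^2$ is polyconvex.

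Let $P_s$ be the convolution of $P_1$ with an even standard mollifier of small radius $s$. The minors of $B-B'$ are affine in $(B,M(B))$ for fixed $B'$, so $P_s-2\gamma|\cdot|^2$ is polyconvex. Take $\chi\in C_c^\infty(O_1;[0,1])$ equal to $1$ near $K$, and set
\[
F=\chi G+(1-\chi)P_s=P_s+\chi(G-P_s).
\]
This function is smooth and nonnegative, and its zero set is $K$. As $s\to0$, the term $\chi(G-P_s)$ tends to zero in $C^2$. Thus $\gamma|\cdot|^2+\chi(G-P_s)$ is convex for small $s$, and then $F-\gamma|\cdot|^2$ is polyconvex. It follows that $F/\Lambda'\in\PP$.
\end{proof}

\section{Elliptic systems with compactly supported solutions}\label{lin}

Our function will be a sum of compactly supported pieces, each solving a smooth elliptic system. This requires a failure of unique continuation. The next lemma is a variant of the examples of Pli\'s \cite{Pl}; see also \cite[Section 13.6]{Ho}. We prove it in the form that we need.

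\begin{lemma}\label{plis}
There is a smooth function $U:\R^2\to\C^{24}$ of $(t,\theta)$, $2\pi$-periodic in $\theta$, which is nonzero exactly when $t>0$ and satisfies
\begin{equation}\label{sys}
(\partial_t+i\partial_\theta)U=N(t)\,\partial_\theta U+E(t,\theta)\,U .
\end{equation}
Here $N$ and $E$ are smooth matrix functions, and $N(0)$ is strictly upper triangular.
\end{lemma}

\begin{proof}
For $j\ge j_0$, with $j_0$ large, put
\[
a_j=j^{-1/2},\qquad k_j=j^3=a_j^{-6},\qquad b_j=a_j-a_{j+1}\sim\tfrac12j^{-3/2},\qquad I_j=[a_{j+3},a_{j+2}].
\]
The Airy function satisfies $\mathrm{Ai}''(s)=s\,\mathrm{Ai}(s)$, is positive for $s\ge0$, and has $\mathrm{Ai}'(s)/\mathrm{Ai}(s)\sim-\sqrt s$ as $s\to+\infty$. Hence $v_j(t)=\mathrm{Ai}(k_j^{2/3}(a_j-t))$ solves $v_j''=k_j^2(a_j-t)v_j$.

With constants $\lambda_j>0$ to be chosen, define $U_j=(y_0,z_0,\dots,y_5,z_5)$ by
\[
y_l=\lambda_ja_j^l\,e^{k_j(t+i\theta)}v_j(t),\qquad z_l=\lambda_ja_j^l\,e^{k_j(t+i\theta)}v_j'(t)/k_j .
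\]
This vector never vanishes. Writing $\mathcal D=\partial_t+i\partial_\theta$ and $T=-i\partial_\theta$, we have
\[
\mathcal Dy_l=Tz_l\quad(l\le5),\qquad \mathcal Dz_l=Ty_{l+1}-t\,Ty_l\quad(l<5),\qquad \mathcal Dz_5=y_0-t\,Ty_5 .
\]
So all the $U_j$ solve one system $\mathcal DU_j=N_0(t)\partial_\theta U_j+E_0U_j$, in which $N_0$ is affine in $t$, $N_0(0)$ is strictly upper triangular, and $E_0$ is constant. Together with $\partial_\theta U_j=ik_jU_j$, this gives
\begin{equation}\label{der}
|\partial^\alpha U_j|\le C_\alpha k_j^{|\alpha|}|U_j|\quad\text{for }0\le t\le1 .
\end{equation}

Put $\rho_j(t)=\lambda_je^{k_jt}v_j(t)$. On $I_j\cup I_{j-1}$ we have $b_j\le a_j-t\le3b_j$, and $k_j^{2/3}b_j\to\infty$. Therefore, uniformly on this interval,
\begin{equation}\label{rate}
0<\rho_j\le|U_j|\le C\rho_j,\qquad \rho_j'/\rho_j=k_j\big(1+\sqrt{a_j-t}+o(\sqrt{b_j})\big)\ge k_j .
\end{equation}
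On $I_j$ we have $\sqrt{a_j-t}-\sqrt{a_{j+1}-t}\ge\sqrt{b_j}/4$, while $k_{j+1}/k_j=1+o(\sqrt{b_j})$. It follows that
\[
\big(\log(\rho_j/\rho_{j+1})\big)'\ge k_j\sqrt{b_j}/5\quad\text{on }I_j .
\]
Choose the $\lambda_j$ successively so that $\rho_j=\rho_{j+1}$ at the midpoint $t_j$ of $I_j$. Since $k_jb_j^{3/2}$ has order $j^{3/4}$, there is $\sigma>0$ such that
\begin{equation}\label{dom}
\begin{aligned}
\rho_j&\le e^{-\sigma j^{3/4}}\rho_{j+1}&&\text{on the left quarter of }I_j,\\
\rho_{j+1}&\le e^{-\sigma j^{3/4}}\rho_j&&\text{on the right quarter of }I_j .
\end{aligned}
\end{equation}
By \eqref{rate}, $\rho_j(t_j)\le e^{-k_j(t_{j-1}-t_j)}\rho_{j-1}(t_{j-1})$, so $\rho_j(t_j)$ decays faster than every power of $j$. The same is true of the maximum of $\rho_j$ on $I_j\cup I_{j-1}$, which equals
\[
\rho_j(a_{j+1})\le\rho_{j-1}(a_{j+1})\le\rho_{j-1}(t_{j-2})=\rho_{j-2}(t_{j-2}).
\]

For $j>j_0$ take a smooth cutoff $\chi_j(t)$ supported in the interior of $I_j\cup I_{j-1}$. Let it equal $1$ there, except on the left quarter of $I_j$ and the right quarter of $I_{j-1}$, and let $|\chi_j^{(r)}|\le C_rk_j^r$. Define $\chi_{j_0}$ in the same way on $I_{j_0}$, and let it equal $1$ to the right of $I_{j_0}$. Set
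\[
U=\Big(\sum_{j\text{ even}}\chi_jU_j,\ \sum_{j\text{ odd}}\chi_jU_j\Big),\qquad
R=\Big(\sum_{j\text{ even}}\chi_j'U_j,\ \sum_{j\text{ odd}}\chi_j'U_j\Big).
\]
The terms of each sum have disjoint supports, so $U\ne0$ exactly when $t>0$. By \eqref{der} and the decay just proved, all derivatives of $U$ tend to zero as $t\downarrow0$. Hence $U$ is smooth.

On $I_j$ we have $|U|\ge\max\{\rho_j,\rho_{j+1}\}$. Thus \eqref{der} and \eqref{dom} give there
\[
|\partial^\alpha U|\le C_\alpha k_j^{|\alpha|}|U|,\qquad
|\partial^\alpha R|\le C_\alpha k_j^{|\alpha|+1}e^{-\sigma j^{3/4}}|U| .
\]
Consequently all derivatives of the matrix $E_1=RU^*/|U|^2$ tend to zero as $t\downarrow0$, and $E_1$ extends smoothly by zero to $t\le0$. Since $R=E_1U$, equation \eqref{sys} holds with $N=N_0\oplus N_0$ and $E=(E_0\oplus E_0)+E_1$.
\end{proof}

We can now complete any finite-dimensional space of test functions to a space of solutions of one elliptic system.

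\begin{lemma}\label{lift}
Let $n\ge2$, and let $V$ be a finite-dimensional space of smooth vector-valued functions on $\R^n$ supported in $\ball_4$. There are a linear map $\Psi$ from $V$ to smooth vector-valued functions supported in $\ball_{20}$, and linear maps $L(\xi)$ depending smoothly on $\xi\in\R^n$, such that
\begin{itemize}
\item[\rm(i)] the components of $v$ are a fixed subset of the components of $\Psi v$;
\item[\rm(ii)] $\ker L(\xi)$ is elliptic, and it contains $D(\Psi v)(\xi)$ for all $v\in V$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\zeta=\xi_1+i\xi_2$ and put
\[
t=25-(|\zeta-6|-6)^2-\sum_{j\ge3}\xi_j^2,\qquad\theta=\arg(\zeta-6).
\]
The set $\{t\ge0\}$ is a solid torus (an annulus if $n=2$). It lies in the interior of $\ball_{20}$ and avoids the axis $\zeta=6$, and $t>0$ on $\ball_4$. On its boundary, $dt$ and $d\theta$ are linearly independent. Thus $\varphi=U(t,\theta)$, extended by zero, is smooth and is nonzero exactly where $t>0$.

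Let $\alpha_1,\dots,\alpha_s$ be the coordinates of $v$ in a basis of $V$. Put $Z_v=(v,\alpha_1\varphi,\dots,\alpha_s\varphi)$, regarded as complex-valued. We claim that near each point $\xi_0$ all the $Z_v$ solve a real-linear system
\[
L_1(\xi)DZ=L_0(\xi)Z
\]
with smooth coefficients and with $\ker L_1(\xi_0)$ elliptic.

If $t(\xi_0)<0$, take $DZ=0$. If $t(\xi_0)>0$, then $\varphi\ne0$ near $\xi_0$. The $\alpha_j$, and hence $DZ_v(\xi)$, are then linear functions of $Z_v(\xi)$ with smooth coefficients, and $L_1$ can be the identity.

If $t(\xi_0)=0$, complete $t,\theta$ to local coordinates. Impose $DZ=0$ on the first block. On each other block impose \eqref{sys} and the vanishing of the derivatives in the remaining coordinates. In such a block, an element of $\ker L_1(\xi_0)$ has complex rows $a_r\,dt+b_r\,d\theta$ with $a+ib=N(0)b$. Since $N(0)$ is strictly upper triangular, the $r$th row lies in $\C(dt+i\,d\theta)$ whenever all later rows vanish. Repeated use of Lemma~\ref{tri} proves the claim.

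To remove the term of order zero, let $\Psi v=(Z_v,\zeta Z_v)$. Its derivative $(H,H')$ satisfies $H'-\zeta H=Z_v\,d\zeta$. Hence it solves the homogeneous linear equations
\[
H'-\zeta H=z\,d\zeta,\qquad L_1(\xi)H=L_0(\xi)z,\qquad\text{where }z=(H'-\zeta H)e_1 .
\]
Their solution space at $\xi_0$ is elliptic, by Lemma~\ref{tri} with $\pi(y,y')=y'-\zeta(\xi_0)y$. By compactness of the unit sphere, the same null form works at all points near $\xi_0$.

Cover $\ball_{20}$ by finitely many such neighborhoods, and use the equations $(H,H')=0$ outside the torus. Multiply these systems by a subordinate smooth partition of unity and list them together. This defines $L(\xi)$.
\end{proof}

\section{Construction of the function}\label{constr}

In this section we prove Theorem~\ref{main}. Write $d(x)=d(x,\Sigma)$. After doubling the field in \eqref{source}, we may assume that $\dv X\ge2$.

\subsection{Cells and colors}

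A \emph{cell} is a pair $Q=(l,\nu)\in\Z\times\Z^n$. We attach to it
\[
r_Q=2^{-l},\qquad x_Q=r_Q\nu/n,\qquad\xi_Q(x)=(x-x_Q)/r_Q,\qquad sQ=\ball_{sr_Q}(x_Q).
\]
For $0<\delta\le1/480$, let $\W$ be the set of cells with $\delta d(x_Q)\le r_Q\le8\delta d(x_Q)$. Then $20r_Q\le d(x_Q)/3$, so the balls $20Q$, $Q\in\W$, form a locally finite family in $\R^n\setminus\Sigma$. The balls $\frac12Q$ cover $\R^n\setminus\Sigma$: given $x$, choose $l$ with $2\delta d(x)\le2^{-l}<4\delta d(x)$ and take the nearest center of that level.

Call $Q,Q'\in\W$ \emph{adjacent} if $20Q$ meets $20Q'$. Then $d(x_Q)$ and $d(x_{Q'})$ differ by at most a factor $2$, so $|l-l'|\le4$. Moreover,
\[
\xi_{Q'}=2^{l'-l}\xi_Q+\frac{\nu''}{16n},\qquad\nu''=2^{4+l'-l}\nu-16\nu'\in\Z^n,\qquad|\nu''|\le5440n .
\]
Define the \emph{color} of $Q$ as $(l\bmod9,\ \nu\bmod12000n)$, and let $\W_c$ be the set of cells in $\W$ of color $c$. The colors of two adjacent cells determine $l'-l$, and then $\nu''$. Thus there are affine maps $T_{cc'}$, depending only on $n$ and the colors, such that
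\begin{equation}\label{trans}
\xi_{Q'}=T_{cc'}\xi_Q\quad\text{whenever $Q\in\W_c$ and $Q'\in\W_{c'}$ are adjacent.}
\end{equation}
In particular, a cell is adjacent to at most one cell of each color, and the balls $20Q$ of one color are disjoint.

Fix a smooth $\eta\ge0$, supported in $\ball_1$ and positive on $\ball_{1/2}$. Consider the Whitney partition of unity
\[
\omega_Q=\eta(\xi_Q)\Big/\sum_{Q'\in\W}\eta(\xi_{Q'}),\qquad Q\in\W .
\]
By \eqref{trans}, the restrictions of the $\omega_{Q'}$ to $4Q$, written in the variable $\xi_Q$, belong to a finite list of smooth functions that depends only on $n$. In particular, $|D\omega_Q|\le C/r_Q$.

\subsection{The components}

We first replace $h$ and $X$ by functions described by finitely many parameters on each cell. Until $\delta$ is fixed, constants do not depend on it.

Let $h_Q$ be the first-order Taylor polynomial of $h$ at $x_Q$, and put $\tilde h=\sum_Q\omega_Qh_Q$. On $1Q$ we have $|h_Q-h|\le C\delta r_Q$ and $|Dh_Q-Dh|\le C\delta$. Hence
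\begin{equation}\label{happ}
|D\tilde h-Dh|\le C\delta,\qquad|\tilde h-h|\le Cd .
\end{equation}

Let $X^s$ be the mollification of $X$ at radius $s$. Then $\dv X^s\ge2$, $|D^2X^s|\le C/s$ and $|X^s-X^{s'}|\le C|s-s'|$. Let $X_Q$ be the first-order Taylor polynomial at $x_Q$ of $X^s$ with $s=\sqrt\delta\,d(x_Q)$. These estimates give
\[
\tr DX_Q\ge2,\qquad|X_Q-X_{Q'}|\le C\sqrt\delta\,r_Q\ \text{ on }1Q\cap1Q' .
\]
Also $|DX_Q|\le C$, and $|X_Q(x_Q)|\le Cd(x_Q)$ because $X=0$ on $\Sigma$. Put $Y=\sum_Q\omega_QX_Q$. On a ball $1Q'$ we obtain
\[
\dv Y=\sum_Q\omega_Q\tr DX_Q+\sum_Q\nabla\omega_Q\cdot(X_Q-X_{Q'})\ge2-C\sqrt\delta .
\]
Fix $\delta$ so small that $\dv Y\ge1$ and $|D\tilde h-Dh|\le\eps$.

Next, for each color we modify $Y$ so that it vanishes near the centers of that color. Let $\kappa$ be smooth and nondecreasing, equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Put $\Phi_c(x)=x_Q+\kappa(|\xi_Q(x)|)(x-x_Q)$ on $3Q$ for $Q\in\W_c$, and $\Phi_c(x)=x$ elsewhere off $\Sigma$. Then $\det D\Phi_c\ge0$. Define
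\[
Y_c=(\adj D\Phi_c)\,(Y\circ\Phi_c).
\]
The Piola identity gives $\dv Y_c=\det D\Phi_c\cdot(\dv Y)\circ\Phi_c$. Since $n\ge2$, it follows that
\begin{equation}\label{Yc}
\dv Y_c\ge0,\qquad Y_c=0\ \text{ on }\bigcup_{Q\in\W_c}2Q,\qquad\dv Y_c\ge1\ \text{ off }\bigcup_{Q\in\W_c}3Q .
\end{equation}

Fix a smooth $w:\R^n\to\R^n$, supported in $\ball_2$, with $w(\xi)=\xi$ on $\ball_1$. Fix a smooth $\beta$, supported in $\ball_4$, with $\beta=1$ on $\ball_3$. The component that records position is
\[
p(\xi)=\beta(\xi)\big((\xi_j+i\xi_{j+1})^2\big)_{j=1}^{n-1}.
\]
On $\ball_3$ we have $Dp(\xi)=\Pi\xi$, where $\Pi$ is linear and injective. The range of $\Pi$ is elliptic, because the $j$th complex row of $\Pi\xi$ lies in $\C(d\xi_j+i\,d\xi_{j+1})$.

For $Q\in\W_c$ define $v_Q=(u_Q,y_Q,z_Q,w,p)$, a smooth function of $\xi$ supported in $\ball_4$, by the following identities on $4Q$:
\[
r_Qu_Q(\xi_Q)=\omega_QX_Q,\qquad r_Qy_Q(\xi_Q)=Y_c-Y,\qquad r_Qz_Q(\xi_Q)=\beta(\xi_Q)\big(\tilde h-h(x_Q)\big).
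\]
For each of the finitely many patterns of the partition of unity, $(u_Q,y_Q,z_Q)$ depends linearly on the affine functions $X_{Q'}/r_Q$ and $(h_{Q'}-h(x_Q))/r_Q$, with $Q'$ adjacent to $Q$. Written in the variable $\xi_Q$, these have uniformly bounded coefficients. Hence the $v_Q$ form a bounded subset of a finite-dimensional space $V$ that depends only on $n$ and $k$.

Apply Lemma~\ref{lift} to $V$ and set
\[
f=\big(\tilde h,(f_c)_c\big),\qquad f_c=\sum_{Q\in\W_c}r_Q\,(\Psi v_Q)(\xi_Q)\qquad\text{off }\Sigma,
\]
and $f=(h,0)$ on $\Sigma$. The number $m$ of real components depends only on $n$ and $k$. Off $\Sigma$ the function $f$ is smooth with bounded derivative, and $|f-(h,0)|\le Cd$ by \eqref{happ}. Considering separately segments that miss $\Sigma$ and segments that meet it, we see that $f$ is Lipschitz. This proves (iii).

Among the components of $f_c$ are the functions $u_c=\sum_{Q\in\W_c}r_Qu_Q(\xi_Q)$ and, formed in the same way, $y_c,z_c,w_c,p_c$. Thus $Y=\sum_cu_c$ and $Y_c=Y+y_c$ are fixed linear combinations of components of $f$.

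To finish (i), let $x_0\in\Sigma$ and $r>0$. The divergence theorem on $\ball_r(x_0)$ gives a point $x$ of its boundary with $|X(x)|\ge r/n$. Hence $r/C\le d(x)\le r$. A cell $Q\in\W_c$ with $x\in\frac12Q$ then has $r/C\le r_Q\le r$. The second difference of the first component of $p_c$ at the points $x_Q-r_Qe_1$, $x_Q$, $x_Q+r_Qe_1$ equals $2r_Q$. It would be $o(r)$ if $f$ were differentiable at $x_0$. This proves (i).

\subsection{The set of Jacobians}

Let $K$ be the closure of $\{Df(x)\mid x\notin\Sigma\}$. It remains to verify the hypotheses of Theorem~\ref{integrand}.

If $g=\pi f$ is one of the combinations of components named above, write $B[g]=\pi B$, so that $Df(x)[g]=Dg(x)$. With a fixed left inverse $\Pi^{-1}$ of $\Pi$, introduce the linear functions
\[
\tau_c(B)=\tr B[Y_c],\qquad\xi_c(B)=\Pi^{-1}B[p_c],
\]
\[
\mathcal L_c(\xi)B=\Big(B[\tilde h]-B[z_c],\ \big(L(T_{cc'}\xi)B[f_{c'}]\big)_{c'}\Big).
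\]
The kernel of $\mathcal L_c(\xi)$ is elliptic. Indeed, on it each block $B[f_{c'}]$ lies in an elliptic subspace, and these blocks determine $B[\tilde h]$.

\begin{lemma}\label{props}
Every $B\in K$ has the following properties, the first four for every color $c$:
\begin{itemize}
\item[\rm(K1)] $\sum_{c'}\tr B[u_{c'}]\ge1$ and $\tau_c(B)\ge0$;
\item[\rm(K2)] $B[u_c]=0$ or $B[w_c]=I$;
\item[\rm(K3)] $B[Y_c]=0$ or $B[u_c]=B[w_c]=0$;
\item[\rm(K4)] if $\tau_c(B)<1$, then $\Gamma_c(B)=0$, where
\[
\Gamma_c(B)=\big(B[p_c]-\Pi\xi,\ \ \mathcal L_c(\xi)B,\ \ \eta(\xi)(B[w_c]-I)\big)\quad\text{with }\xi=\xi_c(B);
\]
\item[\rm(K5)] for some $c$ we have $B[Y_c]=0$, $B[w_c]=I$ and $|\xi_c(B)|\le\frac12$.
\end{itemize}
\end{lemma}

\begin{proof}
Each property defines a closed set, so we may take $B=Df(x)$. Property (K1) follows from $\dv Y\ge1$ and \eqref{Yc}. For (K2), distinguish whether or not $x$ lies in a ball $1Q$ of color $c$. For (K3), do the same with the balls $2Q$.

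If $\tau_c(B)<1$, then by \eqref{Yc} we have $x\in3Q$ for some $Q\in\W_c$. There $Dp_c(x)=\Pi\xi_Q(x)$, so $\xi_c(B)=\xi_Q(x)$. Also $Dz_c(x)=D\tilde h(x)$, and $Dw_c(x)=I$ if $\eta(\xi_Q(x))\ne0$. For any color $c'$, either $Df_{c'}(x)=0$, or $x\in20Q'$ for exactly one $Q'\in\W_{c'}$. In the second case \eqref{trans} and Lemma~\ref{lift} give $L(T_{cc'}\xi_Q(x))Df_{c'}(x)=0$. This proves (K4).

For (K5), take the color of a cell with $x\in\frac12Q$.
\end{proof}

\noindent\emph{Verification of} (a). Let $\mu$ be an admissible measure on $K$ with barycenter $A$. Suppose that each of $a(B)$ and $b(B)$ is a fixed linear combination of rows of $B$ plus a constant vector. Admissibility gives
\[
\int a(B)\wedge b(B)\,d\mu=a(A)\wedge b(A).
\]
In particular, $a(A)\wedge b(A)=0$ if at every point of $K$ one of $a,b$ vanishes.

By (K1), there is a color $c$ for which $A[u_c]$ has a nonzero row $a$. By (K2), every row of $A[w_c]-I$ is a multiple of $a$. Therefore $a$ and the rows of $A[w_c]$ span $\R^n$. By (K3), every row of $A[Y_c]$ has zero wedge product with all these vectors. As $n\ge2$, we conclude that $A[Y_c]=0$.

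Thus the nonnegative function $\tau_c$ has mean zero, and (K4) applies $\mu$-almost everywhere. In particular, $(B-A)[p_c]$ lies almost everywhere in the elliptic subspace $\rge\Pi$, so it vanishes by \eqref{adm}. Then $\xi_c(B)=\xi_c(A)$ almost everywhere, and $\mu$ is carried by the elliptic subspace $\ker\mathcal L_c(\xi_c(A))$. A second use of \eqref{adm} shows that $\mu$ is a Dirac mass.

\medskip
\noindent\emph{Verification of} (b). Take a smooth function $\chi$ on $\R$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. By (K4), the smooth function
\[
\Theta(B)=\big(\chi(\tau_c(B))\,\Gamma_c(B)\big)_c
\]
vanishes on $K$. Fix $A\in K$, choose $c$ for it as in (K5), and put $\xi=\xi_c(A)$. For a large constant $C$ consider the closed cone
\[
S=\big\{H\ \big|\ H[p_c]\in\rge\Pi,\ \ |\mathcal L_c(\xi)H|\le C|H[p_c]|\big\}.
\]
By Lemma~\ref{tri}, some null form $q$ is positive on $S\setminus\{0\}$.

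If $B\in K$ and $\tau_c(B)<1$, then $\Gamma_c(A)=\Gamma_c(B)=0$, and so
\[
\mathcal L_c(\xi)(B-A)=\big(\mathcal L_c(\xi)-\mathcal L_c(\xi_c(B))\big)B .
\]
Since $\mathcal L_c$ is smooth and $K$ is bounded, this gives $B-A\in S$.

If $H\in\ker D\Theta(A)$, then $D\Gamma_c(A)H=0$, because $\tau_c(A)=0$. The first two components of this equation give $H\in S$. The third gives $H[w_c]=0$, since $A[w_c]=I$ and $\eta(\xi)>0$.

It remains to deal with the matrices that have $\tau_c(B)\ge1$. For square matrices $P,P'$, the expression
\[
\tr P\,\tr P'-\tr(PP')=\sum_{j,l}\big(P_{jj}P'_{ll}-P_{jl}P'_{lj}\big)
\]
is a sum of $2\times2$ minors of the matrix obtained by stacking $P$ and $P'$. Hence
\[
q_0(H)=\frac{\tr\big(H[Y_c]\,H[w_c]\big)-\tr H[Y_c]\,\tr H[w_c]}{n-1}
\]
is a null form, and it vanishes on $\ker D\Theta(A)$. For $B\in K$ we have $(B-A)[Y_c]=B[Y_c]$. By (K3), either this matrix is zero or $(B-A)[w_c]=-I$. In both cases
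\[
q_0(B-A)=\tau_c(B)\ge0 .
\]
Therefore $q_A=q+\Lambda q_0$ satisfies (b) as soon as $\Lambda>\max_{B\in K}|q(B-A)|$.

Theorem~\ref{integrand} now gives (ii), and Theorem~\ref{main} is proved. \qed

\section{Applications}\label{appl}

\subsection{Strong subregularity and the limiting Jacobian}

In the plane, two known theorems combine to give a positive answer to our question.

\begin{proposition}\label{plane}
Let $f:\R^2\to\R^2$ be Lipschitz near $\bx$. If all matrices in $\partial_Bf(\bx)^{pc}$ are invertible, then $f$ is strongly subregular at $\bx$.
\end{proposition}

\begin{proof}
Let $K_r$ be the closure of the set of Jacobians of $f$ in the open disc of radius $r$ around $\bx$. These sets decrease to $\partial_Bf(\bx)$ as $r\downarrow0$. By weak compactness of probability measures, $K_r^{pc}$ contains no singular matrix for small $r$.

By \cite{KS}, the essential range of the derivative of a Lipschitz map from a bounded planar domain to $\R^2$ has a connected rank-one convex hull. Here this hull lies in $K_r^{pc}$. So, after a reflection if necessary, $\det Df>0$ almost everywhere in the disc, and $Df$ and $(Df)^{-1}$ are essentially bounded there. Such a map has bounded length distortion. It therefore satisfies $|f(x)-f(\bx)|\ge|x-\bx|/\kappa$ near $\bx$ for some $\kappa$; see \cite[Corollary 2.13]{MV} and \cite{Lu}.
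\end{proof}

In high dimensions none of the three hulls can replace the convex hull, even when taking the hull adds nothing.

\begin{theorem}\label{subreg}
For all sufficiently large $N$ there is a Lipschitz function $g:\R^N\to\R^N$ such that $\partial_Bg(0)$ consists of invertible matrices and equals its polyconvex hull, but $0$ is a nonisolated zero of $g$. In particular, $g$ is not strongly subregular at $0$.
\end{theorem}

\begin{proof}
Let $\Sigma$ be the real axis in $\C$. Put $h(z)=z-z^{1-i}$ in the closed upper half-plane, with $\arg z\in[0,\pi]$ and $h(0)=0$, and extend it by $h(\bar z)=h(z)$. In the upper half-plane $|z^{-i}|=e^{\arg z}\ge1$. So there
\[
\sqrt2-1\le|h'(z)|=|1-(1-i)z^{-i}|\le C,\qquad|h''(z)|\le C/|z| .
\]
Moreover, $h(e^{-2\pi j})=0$ for all integers $j$. Apply Theorem~\ref{main} with $\eps=1/4$ and put
\[
g(x,y)=\big(\tilde h(x),\ y+\hat f(x)\big),\qquad(x,y)\in\R^2\times\R^{m-2}.
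\]
This function vanishes at $0$ and at the points $(e^{-2\pi j},0)$. It is differentiable exactly where $x\notin\Sigma$. Its Jacobians are bounded and block triangular, with diagonal blocks $D\tilde h$ and $I$. The singular values of $D\tilde h$ are at least $\sqrt2-5/4>0$, so all limits of these Jacobians are invertible.

The first two columns of such a limit form a zero of $F$, and the other columns are constant. By \eqref{jensen}, every admissible measure on $\partial_Bg(0)$ is a Dirac mass. This proves the theorem for $N=m$. For larger $N$, take the product of $g$ with an identity map.
\end{proof}

\subsection{Incompatible sets of matrices}

Following Ball and James \cite{BJ}, two disjoint compact sets of matrices are \emph{incompatible} if every gradient Young measure on a connected domain that is supported in their union is supported in one of them. They are \emph{homogeneously incompatible} if this holds for homogeneous gradient Young measures; such measures are admissible. For $2\times2$ matrices the two notions coincide \cite{KS}. In general they do not.

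\begin{theorem}\label{incomp}
For every $n\ge2$ there are $m$, disjoint compact sets $K_+,K_-\subset\R^{m\times n}$, and a Lipschitz function $f:\R^n\to\R^m$ such that $Df(x)\in K_\pm$ for $\pm x_n>0$, and $K_+\cup K_-$ is the zero set of some $F\in\PP$. In particular, $K_+$ and $K_-$ are homogeneously incompatible but not incompatible. Their union is disconnected and equals its quasiconvex and polyconvex hulls.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{main} with $\Sigma=\{x_n=0\}$, $h(x)=|x_n|$ and $\eps=1/4$. Let $K_\pm$ be the closures of the sets of Jacobians in the two half-spaces. They are disjoint, since $\pm B_{1n}\ge3/4$ on $K_\pm$. By \eqref{jensen}, every admissible measure on their union is a Dirac mass. On the other hand, $Df$ takes values in both sets.
\end{proof}

\subsection{Singular sets of minimizers}

By a \emph{minimizer} on a bounded open set $\Omega$ we mean a function $u\in H^1(\Omega;\R^m)$ that minimizes
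\[
J(v)=\int_\Omega F(Dv)\,dx\quad\text{over }v\in u+H^1_0(\Omega;\R^m).
\]
Integrands in $\PP$ are smooth, have bounded second derivatives and satisfy \eqref{qc}. So the theorems of \cite{Ev,KM} apply to them.

\begin{theorem}\label{sing}
For every $n\ge2$ there is $m$ such that the following statements hold.
\begin{itemize}
\item[\rm(i)] Every source set $\Sigma\subset\R^n$ is the singular set of a Lipschitz function $f:\R^n\to\R^m$ which, for some $F\in\PP$, is a minimizer on every bounded open set.
\item[\rm(ii)] The set $\Sigma$ can be any nonempty closed subset of a Lipschitz graph. It can also be a compact set of any prescribed Hausdorff dimension in $[0,n)$.
\item[\rm(iii)] There are $F\in\PP$ and Lipschitz boundary values on the unit ball for which every minimizer has a singular set of positive $(n-1)$-dimensional Hausdorff measure.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), apply Theorem~\ref{main} with $k=1$ and $h=0$. Then $F\ge0$ and $F(Df)=0$ almost everywhere.

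For (ii), subsets of graphs, including points, were treated in the Introduction. Let $0<\rho<1/2$ and $C_0=[-1,1]^n$. The $2^n$ cubes $b+\rho C_0$, $b\in\{\pm\frac12\}^n$, are disjoint and lie in the interior of $C_0$. Iterating this subdivision gives a Cantor set $\Sigma$ of dimension $n\log2/\log(1/\rho)$. This number takes every value in $(0,n)$.

Choose smooth functions $\psi_b$ with disjoint supports in the interior of $C_0$, such that $\psi_b=1$ near $b+\rho C_0$. Define a field $Z$ by
\[
Z_j=\frac1{n-1}\sum_b\sum_{l=1}^n\partial_l\big(\psi_b\,(b_jx_l-b_lx_j)\big).
\]
It is divergence free and equals $b$ on $b+\rho C_0$. Add up the fields $\rho^sZ((x-z)/\rho^s)$ over all cubes $z+\rho^sC_0$ of the construction, $s\ge0$. Their derivatives have disjoint supports, so the sum converges uniformly to a Lipschitz divergence-free field $Z_\infty$. On each cube of generation $s$, the earlier generations add up to the center of that cube. Hence $Z_\infty(x)=x$ on $\Sigma$, and $X(x)=x-Z_\infty(x)$ satisfies \eqref{source}.

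For (iii), take $F$ and the boundary values of $f$ from Theorem~\ref{incomp}. The minimum of $J$ is zero. So every minimizer $u$ has $Du\in K_+\cup K_-$ almost everywhere, and is therefore Lipschitz. Suppose that the open chord joining two boundary points $(x',-s)$ and $(x',s)$, $s>0$, contains no singular point. Along it $Du$ is continuous and so stays in one of the sets $K_\pm$. Hence
\[
|u_1(x',s)-u_1(x',-s)|\ge3s/2 .
\]
But $u_1=\tilde h$ at the endpoints and $\big|\tilde h-|x_n|\big|\le|x_n|/4$, so the left side is at most $s/2$. This contradiction shows that the singular set projects onto the open unit ball of $\R^{n-1}$.
\end{proof}

\subsection{The optimality mapping}

In finite-dimensional optimization, quadratic growth at a minimizer is tied to strong subregularity of the optimality mapping \cite[Theorem 7.3]{CDK}. Condition \eqref{qc} provides quadratic growth at every affine function, and hence at every linearization of a minimizer. The last proposition shows that this does not pass to the minimizer itself. It uses only standard arguments; the first step of the proof is as in \cite{DMN}.

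\begin{proposition}\label{opt}
Let $F\in\PP$ and let $u$ be a minimizer on $\Omega$. If the mapping $\varphi\mapsto DJ(u+\varphi)$, acting from $H^1_0(\Omega;\R^m)$ to its dual, is strongly subregular at $0$, then $J$ has quadratic growth near $u$. Quadratic growth near $u$ in turn implies $u\in H^2_{\rm loc}$.
\end{proposition}

\begin{proof}
Use the norm $\|\varphi\|=\|D\varphi\|_{L^2}$. For small $\varphi\ne0$ put $e=J(u+\varphi)-J(u)$ and $\lambda=\|\varphi\|/2$. Ekeland's principle gives $\psi$ with $\|\psi-\varphi\|\le\lambda$ and $\|DJ(u+\psi)\|\le e/\lambda$. Then $\lambda\le\|\psi\|\le\kappa e/\lambda$. So for some $a>0$,
\begin{equation}\label{growth}
J(u+\varphi)-J(u)\ge\|\varphi\|^2/(4\kappa)\quad\text{whenever }\|\varphi\|\le2a .
\end{equation}

Now assume \eqref{growth}. After a translation, let $\ball_{2R}\subset\Omega$. Put $u_y=u(\cdot+y)$ and $v=u_y-u$, where $|y|<R$ is so small that $\int_{\ball_R}|Dv|^2\le a^2$. We claim that for $R/2\le r<s\le R$,
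\begin{equation}\label{hole}
\int_{\ball_r}|Dv|^2\le C\int_{\ball_s\setminus\ball_r}|Dv|^2+\frac C{(s-r)^2}\int_{\ball_R}|v|^2 .
\end{equation}
This is immediate if $2\|v\|_{L^2(\ball_R)}\ge a(s-r)$. Otherwise take a cutoff $0\le\chi\le1$, supported in $\ball_s$ and equal to $1$ on $\ball_r$, with $|D\chi|\le2/(s-r)$. Then $\varphi=\chi v$ has $\|\varphi\|\le2a$. By \eqref{growth} and the minimality of $u_y$,
\[
\frac{\|\varphi\|^2}{4\kappa}\le\int_{\ball_s}\big(F(Du+D\varphi)-F(Du)+F(Du_y-D\varphi)-F(Du_y)\big).
\]
The integrand vanishes on $\ball_r$. Elsewhere it is at most $C|D\varphi|(|Dv|+|D\varphi|)$, since $D^2F$ is bounded. This proves \eqref{hole}.

Add $C\int_{\ball_r}|Dv|^2$ to both sides of \eqref{hole} and apply the usual iteration lemma \cite[Lemma 6.1]{Gi}. We obtain
\[
\int_{\ball_{R/2}}|Dv|^2\le CR^{-2}\int_{\ball_R}|v|^2\le C'|y|^2 ,
\]
and therefore $u\in H^2_{\rm loc}$.
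\end{proof}

In Theorem~\ref{sing}(iii), the boundary values force the derivative of every minimizer to lie in each of the disjoint compact sets $K_\pm$ on a set of positive measure. No such function belongs to $H^2_{\rm loc}$. Hence both quadratic growth and strong subregularity of the optimality mapping fail at every solution of that problem, although \eqref{qc} holds with one constant at all affine functions.

\end{document}
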